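# Low-Rank Regression for Matrix Responses With More Active Covariates Than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of a $p\times q$ response on $s$ Gaussian covariates, when $s_0$ coefficient matrices are nonzero and their ranks sum to $R$. The existing error bounds for this model need fewer active covariates than observations. We show that the sample size $n$ need only exceed, by logarithmic factors, the overlap $\mu$ of the singular subspaces of the coefficients. The overlap is never larger than $s_0$, and for randomly oriented subspaces it is of order $1+R/\min(p,q)$. An estimator built from semidefinite programs attains the minimax rate $\{R(p+q)+s_0\log(es/s_0)\}/n$, with unknown covariate covariance and no lower bound on the signal. The total rank may be as large as $n\min(p,q)$ up to logarithms, and beyond $n\min(p,q)$ the coefficients are not identified. When the covariance is known, we also recover the active set and all ranks at signal level $\{(p+q+\log s)/n\}^{1/2}$.

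**Keywords:** Low rank; Matrix response; Minimax rate; Semidefinite programming; Subspace overlap; Sure screening.

## 1. Introduction

Imaging genetic studies relate a matrix, such as a brain connectivity matrix, to a very large number of genetic markers. When the trait is polygenic, even the relevant markers may outnumber the subjects. Each subject, however, supplies a whole matrix of measurements. This suggests that low-rank effects could be estimable in such a study.

We observe independent pairs $(x_i,Y_i)\in\mathbb R^s\times\mathbb R^{p\times q}$ from the low-rank linear regression model of Kong, An, Zhang, and Zhu (2020),
$$Y_i=\sum_{l=1}^s x_{il}B_{l0}+E_i,\qquad i=1,\dots,n.\tag{1}$$
Write $\Sigma=\operatorname{cov}(x_i)$, $B_0=(B_{l0})_{l\le s}$, $\mathcal M=\{l:B_{l0}\ne0\}$ and $r_l=\operatorname{rank}(B_{l0})$. Let $s_0$ and $R$ be bounds on $|\mathcal M|$ and $\sum_lr_l$. Earlier work on this model follows two approaches.

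The first approach screens the covariates and then estimates. Kong et al. (2020) screen by the spectral norm of the marginal coefficients and then apply a trace norm penalty. Their main result, Theorem 6, gives at the smallest permitted penalty
$$\|\widehat B-B_0\|_F^2\le C\,\iota_L^{-2}n^{2\tau}R(p+q)/n\tag{2}$$
with high probability. Here $\lambda_{\max}(\Sigma)=O(n^\tau)$, and $\iota_L$ is a smallest sparse eigenvalue of the sample covariance. They require $s_0<n$. They also require each active marginal coefficient to have spectral norm at least of order $(pq)^{1/2}n^{-\kappa}$, with $\kappa<1/2$.

The second approach fits all covariates jointly. Raskutti, Yuan, and Chen (2019) obtain the rate $R\max(p,q,\log s)/n$ for the sum of trace norms, without a signal condition. Their theorem assumes that this rate tends to zero, so that $R=o(n)$. Hao et al. (2021) develop minimax theory and iterative hard thresholding for variable selection in (1), and Dong et al. (2026) average trace norm fits.

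Error bounds that rest on sparse eigenvalues of the sample covariance cannot reach $s_0>n$. In that case some nonzero $s_0$-sparse vector $\beta$ is orthogonal to every $x_i$. The sparse, rank-one perturbation $(\beta_luv^\top)_{l\le s}$ then leaves the data unchanged, and the sparse eigenvalue is zero.

This article replaces $s_0$ in the sample size requirement by the overlap $\mu$ of the singular subspaces, defined in (3). It makes three contributions.

- Our main result, Theorem 2, gives squared error of order $\{R(p+q)+s_0\log(es/s_0)\}/n$. For well-conditioned $\Sigma$, it suffices that $n$ exceed a multiple of $\mu\log\{s(p+q)\}$ times the logarithm of the signal-to-noise ratio. The matrix $\Sigma$ is unknown, and there is no marginal or minimal signal condition. For random subspaces the admissible total rank grows from $o(n)$ to $n\min(p,q)$, up to logarithms.
- For known $\Sigma$, Theorem 1 bounds the error of every coefficient separately in the same regime. It yields exact recovery of $\mathcal M$ and of all ranks.
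- Theorem 3 shows that the rate is minimax and that the sample size is optimal up to logarithmic factors.

The nearest precedent for the overlap is the sparsity-overlap function of Obozinski, Wainwright, and Jordan (2011). It governs support recovery by the group Lasso for vector responses, in a theory that assumes $s_0<n/2$. Low-rank demixing (Strohmer and Wei 2017; Jung, Krahmer, and Stöger 2018) also separates many low-rank matrices, but each is observed through its own random operator that mixes its entries. In (1), each matrix is only multiplied by $n$ scalars. We know of no earlier optimal error bound for (1) with $s_0>n$.

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their limits. Lemmas and proofs are in Appendices A and B.

## 2. Methodology

A *family* is a list $D=(D_1,\dots,D_s)$ of $p\times q$ matrices. We write
$$\langle D,D'\rangle=\sum_l\operatorname{tr}(D_l^\top D_l'),\quad \|D\|_F^2=\langle D,D\rangle,\quad \|D\|_{\max}=\max_l\|D_l\|_{op},\quad D(x)=\sum_lx_lD_l .$$
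An $s\times s$ matrix $S$ acts by $(SD)_l=\sum_jS_{lj}D_j$, and $\|D\|_\Sigma^2=\langle D,\Sigma D\rangle$. The family of transposes is $D^\top$, and $\|\cdot\|_*$ is the trace norm. For a batch $\mathcal I$ of observations, put
$$\widehat\Sigma_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_ix_i^\top,\qquad G_{\mathcal I}(B)_l=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_{il}\{Y_i-B(x_i)\}.$$
A batch is *fresh* if it is disjoint from all batches used before.

Fix any $L\ge\max[2,\log\{s(p+q)\}]$. The numbers $\Lambda$ and $\iota$ are upper and lower eigenvalue bounds for $\Sigma$, specified in Section 3. The constants $c$ and $C$ are absolute and may change from line to line. The constants $C_0$ and $C_1$ are absolute and sufficiently large.

### 2.1. Subspace Overlap

Let $P_l$ and $Q_l$ be the orthogonal projections onto the column and row spaces of $B_{l0}$. The *overlap* of $B_0$ is
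$$\mu(B_0)=\max\Big\{\Big\|\sum_lP_l\Big\|_{op},\ \Big\|\sum_lQ_l\Big\|_{op}\Big\}.\tag{3}$$
It measures how many covariates act along any one direction. Taking traces and using the triangle inequality give $\sum_lr_l/\min(p,q)\le\mu(B_0)\le|\mathcal M|$. The lower end of this range is typical.

**Proposition 1.** *Suppose the column spaces are independent and uniformly distributed with dimensions $r_l$, and likewise the row spaces. Then $\mu(B_0)\le26+3R/\min(p,q)$ with probability at least $1-e^{-p}-e^{-q}$.*

In this example every entry of $Y_i$ depends on all the active covariates. The problem therefore does not split into sparser entrywise regressions.

For integers $1\le\mu\le s_0\le R\le\mu\min(p,q)$ with $s_0\le s$, let $\mathcal B(s_0,R,\mu)$ be the set of families with at most $s_0$ nonzero members, total rank at most $R$, and overlap at most $\mu$. The choice $\mu=s_0$ puts no restriction on the subspaces.

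### 2.2. Subspace Screening Method

We screen the singular directions of all coefficients jointly, so that the retained directions also have small overlap. Projections are relaxed to matrices between $0$ and $I$, as in Vu et al. (2013). Let
$$\mathcal W=\Big\{(W_l)_{l\le s}:\ 0\preceq W_l\preceq I_p,\ \sum_lW_l\preceq\mu I_p\Big\}.$$
Given a preliminary family $A$, we solve one of two semidefinite programs:
$$\min_{W\in\mathcal W}\ \max_l\|A_l^\top(I-W_l)A_l\|_{op},\tag{4}$$
$$\min_{W\in\mathcal W}\ \sum_l\operatorname{tr}\{A_l^\top(I-W_l)A_l\}\quad\text{subject to}\quad\sum_l\operatorname{tr}W_l\le R,\ \ \sum_l\|W_l\|_{op}\le s_0.\tag{5}$$
Take the minimizer of least Frobenius norm. Let $\widehat P_l$ project onto the eigenvectors of $W_l$ with eigenvalue at least $1/2$. The same operation applied to $A^\top$ gives $\widehat Q_l$. With $P^\perp=I-P$, define complementary orthogonal projections on families by
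$$(\Pi^\perp D)_l=\widehat P_l^\perp D_l\widehat Q_l^\perp,\qquad \Pi D=D-\Pi^\perp D.$$

When $\Sigma$ is known, we alternate this screening with the debiasing map $\mathcal U_{\mathcal I}(B)=B+\Sigma^{-1}G_{\mathcal I}(B)$ (see Javanmard and Montanari 2014). Using a fresh batch for each correction is in the spirit of Gross (2011).

**Algorithm 1.** Set $m=\lceil C_0\Lambda\iota^{-1}\mu L\rceil$, $T=\lfloor n/(4m)\rfloor$ and $B^{(0)}=0$.

1. For $t=1,\dots,T$, take two fresh batches $\mathcal I,\mathcal I'$ of size $m$. Obtain $\Pi$ from (4) with $A=\mathcal U_{\mathcal I}(B^{(t-1)})$, and set $B^{(t)}=\Pi\,\mathcal U_{\mathcal I'}(B^{(t-1)})$.
2. Set $\widetilde B=\mathcal U_{\mathcal I}(B^{(T)})$, where $\mathcal I$ holds all remaining observations.
3. Form $\check B_l$ by setting to zero the singular values of $\widetilde B_l$ that are at most a threshold $\lambda$. Put $\widehat{\mathcal M}=\{l:\check B_l\neq0\}$.

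### 2.3. Estimation Method

When $\Sigma$ is unknown, we replace debiasing by penalized gradient steps. Define
$$N(D)=\inf\Big\{\sum_l\operatorname{tr}V_l:\ \begin{pmatrix}W_l&D_l\\D_l^\top&V_l\end{pmatrix}\succeq0\ \text{for all }l,\ \ \sum_lW_l\preceq I\Big\}.$$
For $p=q=1$ this is the squared $\ell_1$ norm. In general it is related to the asymmetric operator-valued norms of Defant and Junge (2004). Given the current projections, our penalty is
$$h(D)=\|D\|_F^2+\frac{(\sum_l\|D_l\|_*)^2}{R}+\frac{(\sum_l\|D_l\|_F)^2}{s_0}+\frac{N(\Pi^\perp D)+N\{(\Pi^\perp D)^\top\}}{\mu}.$$
It is finite, convex and semidefinite representable, and $h(cD)=c^2h(D)$. Its last term discourages updates that place a common new direction in many coefficients, such as $(\beta_luv^\top)_l$.

**Algorithm 2.** Set
$$\gamma=10^{-4}\iota,\quad K=\lceil15\Lambda/\iota\rceil,\quad m=\lceil C_0\Lambda\iota^{-2}\mu L\rceil,\quad n_0=2(K+1)m,\quad T=\lfloor n/n_0\rfloor .$$
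Start from $B^{(0)}=0$, $\widehat P_l=0$ and $\widehat Q_l=0$. For $t=1,\dots,T$, do the following two steps.

1. *Estimation.* Compute $G=G_{\mathcal I_0}(B^{(t-1)})$ on a fresh batch of size $n_t=m+\lfloor2^{t-T-2}n\rfloor$, and put $D^0=0$. For $k=1,\dots,K$, take a fresh batch $\mathcal I_k$ of size $m$ and set
$$D^k=\arg\min_D\Big\{\langle\widehat\Sigma_{\mathcal I_k}D^{k-1}-G,D\rangle+\frac\Lambda2\|D-D^{k-1}\|_F^2+\gamma h(D)\Big\}.\tag{6}$$
2. *Screening.* Update $\widehat P_l$ and $\widehat Q_l$ by (5) with $A=B^{(t-1)}+D^K$. Set $B_l^{(t)}=\widehat P_lA_l\widehat Q_l$.

Return $\widehat B=B^{(T)}$.

**Remarks.** Algorithm 2 uses at most $T(K+1)m+n/2\le n$ observations. It needs neither the noise level nor the size of $B_0$. Algorithm 1 needs neither $s_0$ nor $R$. Each algorithm solves $O(n)$ semidefinite programs of polynomial size, which we treat as solved exactly. Stages of growing length separated by sparsification appear in Juditsky, Kulunchakov, and Tsyntseus (2020). Reusing the anchor gradient $G$ is the device of Johnson and Zhang (2013).

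## 3. Theoretical Properties

For a random variable $\xi$, write $|\xi|_\nu=(\mathbb E|\xi|^\nu)^{1/\nu}$. Both upper bounds use two assumptions.

(A0) The $x_i$ are iid $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\lambda_{\max}(\Sigma)\le\Lambda$. The $\operatorname{vec}(E_i)$ are iid $N(0,\Sigma_e)$ with $\Sigma_e\preceq\sigma^2I$, and are independent of the covariates.

(A1) The family $B_0$ is nonrandom and belongs to $\mathcal B(s_0,R,\mu)$.

### 3.1. Sure Screening Property

(A2) The matrix $\Sigma$ is known, and $\lambda_{\min}(\Sigma)\ge\iota>0$.

**Theorem 1 (Selection and rank recovery).** *Under (A0)–(A2), if $T\ge1$ in Algorithm 1, then*
$$\big|\|\widetilde B-B_0\|_{\max}\big|_L^2\le C\Big\{\frac{\sigma^2(p+q+L)}{\iota n}+4^{-T}\|B_0\|_{\max}^2\Big\}.\tag{7}$$
*Suppose also that $4^{-T}\|B_0\|_{\max}^2\le\sigma^2/n$, and let $\lambda=C_1\sigma\{(p+q+L)/(\iota n)\}^{1/2}$. Then, with probability at least $1-e^{-L}$, the following hold for all $l$:*

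*(i) $\operatorname{rank}(\check B_l)\le r_l$ and $\|\check B_l-B_{l0}\|_F^2\le8r_l\lambda^2$;*

*(ii) $\operatorname{rank}(\check B_l)$ is at least the number of singular values of $B_{l0}$ that exceed $2\lambda$.*

On this event no inactive covariate is selected. We have $\widehat{\mathcal M}=\mathcal M$ when every active coefficient has spectral norm above $2\lambda$, and all ranks are recovered when every nonzero singular value is above $2\lambda$. No irrepresentable condition is needed. For fixed $\sigma$ and $\iota$ and the smallest $L$, the dimension conditions of Kong et al. (2020) imply $\lambda=o\{(pq)^{1/2}n^{-\kappa}\}$.

### 3.2. Theory for the Iterated Two-Step Estimator

Now let $\Sigma$ be unknown. We assume a sparse eigenvalue condition on the population covariance only. It holds whenever $\lambda_{\min}(\Sigma)\ge\iota$.

(A3) For some $\iota>0$, we have $v^\top\Sigma v\ge\iota\|v\|_2^2$ for every $v$ with at most $k_0=1+\lceil2\cdot10^4s_0/\iota\rceil$ nonzero entries.

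Put
$$d=R(p+q)+s_0\log(es/s_0).$$

**Theorem 2 (Nonasymptotic bound).** *Assume (A0), (A1) and (A3). For $2\le\nu\le L$, the output of Algorithm 2 satisfies*
$$\big|\|\widehat B-B_0\|_F\big|_\nu^2\le\frac{C\sigma^2(d+s_0\nu)}{\iota^2n}+4^{-\lfloor n/n_0\rfloor}\|B_0\|_F^2,\qquad\text{where } n_0\le C\Lambda^2\iota^{-3}\mu L.\tag{8}$$
*In particular, suppose $\sigma>0$ and*
$$n\ge2n_0\log\Big(e+\frac{n\|B_0\|_F^2}{\sigma^2d}\Big).\tag{9}$$
*Then*
$$\|\widehat B-B_0\|_F^2\le\frac{C\sigma^2}{\iota^2}\cdot\frac{R(p+q)+s_0\log(es/s_0)}{n}\tag{10}$$
*holds in expectation, and also with probability at least $1-e^{-\min(L,\,p+q)}$.*

If the entries of $B_0$ are bounded by $b$, as Kong et al. (2020) assume, the logarithm in (9) is at most $\log\{e+nb^2\min(p,q)/\sigma^2\}$. The sample size requirement then involves $s_0$ and $R$ only through $\mu$.

For example, fix $\Lambda,\iota,\sigma,b$, let $p=q\asymp n^{1/2}$, and let $s$ be polynomial in $n$. By Proposition 1, the theorem allows $s_0\asymp n^{3/2}/\log^3n$ randomly oriented rank-one coefficients. The squared error per active coefficient is $O(n^{-1/2})$. This is the optimal order even for a single coefficient with all the others known.

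For Gaussian covariates, with (A3) in place of its sample version, Theorem 2 also covers the regime of (2). Keep $s_0$, $\iota$ and $\sigma$ fixed, and run the screening of Kong et al. on half of the sample. Under their assumptions, with probability tending to one, it retains a set of $O(n)$ covariates that contains $\mathcal M$. Run Algorithm 2 on the other half with $\mu=s_0$ and $L\asymp\log n$. Their conditions $\tau<1/2$ and $\log n=o(p+q)$ give (9) and $d=O\{R(p+q)\}$. The result is (2) without the factor $n^{2\tau}$.

Compared with Raskutti, Yuan, and Chen (2019), the bound (10) allows $R\gg n$, permits correlated errors, and replaces $R\log s$ by $s_0\log(es/s_0)$.

### 3.3. Lower Bounds

Let $\mathcal R(\rho)$ be the minimax value of $\mathbb E\|\widehat B-B_0\|_F^2$ over $B_0\in\mathcal B(s_0,R,\mu)$ with $\|B_0\|_F\le\rho$.

**Theorem 3 (Optimality).** *Assume (A0) with $\Sigma_e=\sigma^2I$. The following hold for every $\Sigma$, even if it is known.*

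*(i) If $\rho^2\ge\sigma^2d/n$, then $\mathcal R(\rho)\ge c\sigma^2d/n$.*

*(ii) If $n<\mu$, then $\mathcal R(\rho)\ge(1-n/\mu)\rho^2$, even when $\sigma=0$.*

*(iii) If $\sum_lr_l>n\min(p,q)$, then for any $x_1,\dots,x_n$ there is a family $B\ne B_0$ with the same ranks as $B_0$ such that $B(x_i)=B_0(x_i)$ for all $i$.*

For fixed $\Lambda$ and $\iota$, part (i) shows that (10) is the minimax rate on every ball with $\rho^2\ge\sigma^2d/n$ on which (9) holds. Part (ii) shows that (9) can be weakened by at most its two logarithmic factors. Part (iii) shows that the limit $n\min(p,q)$ applies to every configuration of subspaces.

## 4. Discussion

Up to logarithms, the number of observations needed in model (1) is the overlap of the singular subspaces. Once that many are available, the minimax rate is attained whether or not the active covariates outnumber the observations.

Several questions remain. We do not know whether both logarithms in (9) are needed, or whether a single trace norm fit attains (10) when $s_0\gg n$. Exact selection at the level of Theorem 1 is proved only for known $\Sigma$. The proofs use Gaussian covariates, and the algorithms take bounds on the structural parameters as input. The constants and the powers of $\Lambda$ and $\iota$ have not been optimized, and we make no claim about numerical performance.

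## Appendix A: Auxiliary Lemmas

For a family $D$ and a random matrix $H$, put
$$\|D\|_{rc}^2=\max\Big\{\Big\|\sum_lD_lD_l^\top\Big\|_{op},\Big\|\sum_lD_l^\top D_l\Big\|_{op}\Big\},\qquad v(H)=\max\{\|\mathbb EHH^\top\|_{op},\|\mathbb EH^\top H\|_{op}\}.$$
Thus $\|D\|_{rc}$ is the larger of the spectral norms of the horizontal and vertical stacks of the $D_l$. Since $\Sigma$ has unit diagonal, $\iota\le1\le\Lambda$. We use three standard facts.

**(F1)** (Ledoux 2001.) If $f\ge0$ is an $a$-Lipschitz function of a standard Gaussian vector, then $P(f>\operatorname{med}f+au)\le e^{-u^2/2}$, and $|f|_\nu\le\mathbb Ef+Ca\sqrt\nu$ for $\nu\ge2$. In particular, $|\|g\|_2|_\nu^2\le C\nu\,\mathbb E\|g\|_2^2$ for any centered Gaussian vector $g$.

**(F2)** (Gordon 1985.) If $\Gamma$ has $q$ columns and iid $N(0,1)$ entries, and $M$ is fixed, then $\mathbb E\|M\Gamma\|_{op}\le\|M\|_F+\sqrt q\|M\|_{op}$.

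**(F3)** (Tropp 2012.) A centered Gaussian $k_1\times k_2$ matrix $H$ satisfies $P(\|H\|_{op}\ge u)\le(k_1+k_2)e^{-u^2/\{2v(H)\}}$. Hence $|\|H\|_{op}|_L^2\le CLv(H)$ when $\log(k_1+k_2)\le L$.

We also use three elementary observations. First, by Jensen's inequality, replacing the $E_i$ by matrices with iid $N(0,\sigma^2)$ entries cannot decrease the mean of a convex function.

Second, $|\max_{l\le s}\xi_l|_L\le s^{1/L}\max_l|\xi_l|_L\le e\max_l|\xi_l|_L$. Suppose $z_1,\dots,z_m\in\mathbb R^s$ are iid centered Gaussian vectors with coordinate variances at most $w$, and $m\ge L$. Then (F1) gives
$$|\omega|_L^2\le Cw/m,\qquad\text{where }\ \omega_l=m^{-1}\Big(\sum_iz_{il}^2\Big)^{1/2},\quad\omega=\max_l\omega_l.\tag{A.1}$$

Third, let $\widehat\Sigma$ come from a batch of size $m$, and let the $x_i'$ be independent copies of the $x_i$. For a fixed family $D$ and any seminorm $\phi$,
$$\big|\phi\{(\widehat\Sigma-\Sigma)D\}\big|_L\le2|\phi(Z)|_L,\qquad Z_l=m^{-1}\sum_ix'_{il}D(x_i).\tag{A.2}$$
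This is Gaussian decoupling. Jensen's inequality replaces $\Sigma$ by an independent copy of $\widehat\Sigma$. Then $xx^\top-x'x'^\top=gg'^\top+g'g^\top$, where $g,g'=(x\pm x')/\sqrt2$ are independent $N(0,\Sigma)$ vectors.

**Lemma 1 (Screening).** *Assume (A1). The projections from (4) or (5) satisfy*
$$\sum_l\widehat P_l\preceq2\mu I,\qquad\sum_l\widehat Q_l\preceq2\mu I.\tag{A.3}$$

*(i) For (4), $\|\Pi^\perp B_0\|_{rc}^2\le54\mu\|A-B_0\|_{\max}^2$.*

*(ii) For (5), the family $D_l=B_{l0}-\widehat P_lA_l\widehat Q_l$ satisfies $\|D\|_F\le3\|A-B_0\|_F$ and $h(D)\le19\|D\|_F^2$. The last bound also holds when all $\widehat P_l$ and $\widehat Q_l$ are zero.*

*Proof.* The rounding gives $\widehat P_l\preceq2W_l$ and $\widehat P_l^\perp\preceq2(I-W_l)$. The first relation proves (A.3). Put $F_l=\widehat P_l^\perp P_l=P_l-\widehat P_lP_l$. Then $F_lF_l^\top\preceq2P_l+2\widehat P_l$, so
$$\sum_lF_lF_l^\top\preceq6\mu I,\qquad(\Pi^\perp B_0)_l=F_l\,B_{l0}\widehat Q_l^\perp.\tag{A.4}$$
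The choice $W_l=P_l$ is feasible in both programs, and $P_l^\perp A_l=P_l^\perp(A_l-B_{l0})$. Each of these statements has a transposed counterpart.

(i) Let $\epsilon=\|A-B_0\|_{\max}$. Optimality gives $\|A_l\widehat Q_l^\perp\|_{op}^2\le2\epsilon^2$, so $\|B_{l0}\widehat Q_l^\perp\|_{op}\le3\epsilon$. By (A.4), $\sum_l(\Pi^\perp B_0)_l(\Pi^\perp B_0)_l^\top\preceq54\mu\epsilon^2I$. The transposed bound follows in the same way.

(ii) Let $\epsilon=\|A-B_0\|_F$. By optimality,
$$\sum_l\|A_l-\widehat P_lA_l\widehat Q_l\|_F^2\le\sum_l\|\widehat P_l^\perp A_l\|_F^2+\sum_l\|A_l\widehat Q_l^\perp\|_F^2\le4\epsilon^2 .$$
Hence $\|D\|_F\le3\epsilon$.

At most $2s_0$ of the $\widehat P_l$ are nonzero, and their ranks sum to at most $2R$. So $D$ has at most $3s_0$ nonzero members and total rank at most $3R$. The first three terms of $h(D)$ therefore sum to at most $7\|D\|_F^2$.

Next, $J_l=D_l\widehat Q_l^\perp$ equals $B_{l0}\widehat Q_l^\perp$, so $(\Pi^\perp D)_l=F_lJ_l$. In the definition of $N$, take $W_l=F_lF_l^\top/(6\mu)$ and $V_l=6\mu J_l^\top J_l$. This gives $N(\Pi^\perp D)\le6\mu\|D\|_F^2$, and the same bound holds for the transpose. The argument for $h$ applies unchanged to zero projections. ∎

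The next lemma allows an analysis that tracks only the Frobenius error. Its triangular splitting along dyadic spectral projections is borrowed from noncommutative martingale theory (Randrianantoanina 2007).

**Lemma 2 (Splitting).** *Let $H$ be a random $p\times q$ matrix with $\mathbb E\|H\|_F^2=\theta^2\in(0,\infty)$. There are nonrandom square matrices $a,b$ and linear maps $\mathcal K_1,\mathcal K_2$ on $\mathbb R^{p\times q}$ such that*
$$M=a\,\mathcal K_1(M)+\mathcal K_2(M)\,b\quad\text{for every }M,$$
*with $\|a\|_F^2,\|b\|_F^2\le5\theta^2$ and $v\{\mathcal K_1(H)\},v\{\mathcal K_2(H)\}\le2$.*

*Proof.* Round the eigenvalues of $\mathbb EHH^\top+\theta^2I/p$ and $\mathbb EH^\top H+\theta^2I/q$ up to integer powers of two. This gives spectral decompositions $S_1=\sum_j2^j\Phi_j$ and $S_2=\sum_j2^j\Psi_j$, each of trace at most $4\theta^2$. Write $\Psi_{\le j}=\sum_{k\le j}\Psi_k$ and $\Phi_{<j}=\sum_{k<j}\Phi_k$. Every $M$ is the orthogonal sum of
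$$M_{(1)}=\sum_j\Phi_jM\Psi_{\le j}\qquad\text{and}\qquad M_{(2)}=\sum_j\Phi_{<j}M\Psi_j .$$
Let $a=(S_1+\mathbb EH_{(1)}H_{(1)}^\top)^{1/2}$ and $\mathcal K_1(M)=a^{-1}M_{(1)}$. Then $\|a\|_F^2\le5\theta^2$ and $\mathbb E\mathcal K_1(H)\mathcal K_1(H)^\top\preceq I$. Since $a^{-2}\preceq S_1^{-1}$ and $\mathbb EH^\top\Phi_jH\preceq S_2$,
$$\mathbb E\mathcal K_1(H)^\top\mathcal K_1(H)\preceq\sum_j2^{-j}\Psi_{\le j}\,\mathbb E(H^\top\Phi_jH)\,\Psi_{\le j}\preceq\sum_k2^k\Psi_k\sum_{j\ge k}2^{-j}=2I .$$
The transposed argument applies to $b=(S_2+\mathbb EH_{(2)}^\top H_{(2)})^{1/2}$ and $\mathcal K_2(M)=M_{(2)}b^{-1}$. ∎

In Lemmas 3 and 4, assume (A0), let the family $D$ be fixed, and let the projections be fixed and satisfy (A.3). The batch has any size $m\ge L$. Put
$$\Xi_l=m^{-1}\sum_ix_{il}E_i,\qquad h^\circ(Z)=\sup\{\langle Z,D'\rangle:h(D')\le1\}.$$
Then $h^\circ$ is a norm, and $|\langle Z,D'\rangle|\le h^\circ(Z)h(D')^{1/2}$.

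**Lemma 3.** *For $2\le\nu\le L$,*
$$\big|h^\circ\{(\widehat\Sigma-\Sigma)D\}\big|_\nu^2\le\frac{C\mu L}{m}\|D\|_\Sigma^2,\qquad|h^\circ(\Xi)|_\nu^2\le\frac{C\sigma^2(d+s_0\nu)}m .$$

*Proof.* *First bound.* For any families $M,D'$ and any square matrix $a$,
$$\sum_l\langle aM_l,D_l'\rangle\le\|M\|_{\max}\|a\|_F\,N(D')^{1/2}.\tag{A.5}$$
To see this, factor the feasible blocks in the definition of $N(D')$ as $W_l=F_lF_l^\top$, $D_l'=F_lJ_l$ and $V_l=J_l^\top J_l$. Then
$$\sum_l\|a^\top D_l'\|_*\le\sum_l\|a^\top F_l\|_F\|J_l\|_F\le\|a\|_F\Big(\sum_l\operatorname{tr}V_l\Big)^{1/2},$$
and (A.5) follows by trace duality.

It suffices to treat $Z$ from (A.2), with $\nu=L$ and $\theta=\|D\|_\Sigma>0$. Apply Lemma 2 to $H=D(x_1)$, for which $\mathbb E\|H\|_F^2=\theta^2$. Write $\langle Z,D'\rangle=\langle\Pi Z,D'\rangle+\langle Z,\Pi^\perp D'\rangle$, and use (A.5) and its transpose on the second term. This gives
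$$h^\circ(Z)\le\|\Pi Z\|_F+\sqrt{5\mu}\,\theta\sum_{j=1}^2\max_l\|\mathcal K_j(Z_l)\|_{op}.$$

Condition on the $x_i'$, and define $\omega_l,\omega$ from them as in (A.1). The family $Z$ is Gaussian, and $Z_l$ has the law of $\omega_lH$. By (A.3),
$$\mathbb E\|\Pi Z\|_F^2\le\omega^2\sum_l\{\operatorname{tr}(\widehat P_l\,\mathbb EHH^\top)+\operatorname{tr}(\widehat Q_l\,\mathbb EH^\top H)\}\le4\mu\omega^2\theta^2.$$
Hence (F1) gives $|\|\Pi Z\|_F|_L\le C\omega\theta\sqrt{\mu L}$. By (F3), $|\max_l\|\mathcal K_j(Z_l)\|_{op}|_L\le C\omega\sqrt L$. Removing the conditioning by (A.1) proves the first bound.

*Second bound.* We may assume $\sigma>0$. Condition on the $x_i$ and define $\omega_l,\omega$ from them, so that $\Xi_l$ has the law of $\omega_lE_1$. Let $\xi_l$ be the Frobenius distance from $\Xi_l$ to the spectral norm ball of radius $\lambda_0=2\sigma\omega(\sqrt p+\sqrt q)$. By (F2) and Markov's inequality, zero is a median of $\xi_l$. By (F1), $P(\xi_l>\sigma\omega u)\le e^{-u^2/2}$, and so $\mathbb E\exp\{\xi_l^2/(4\sigma^2\omega^2)\}\le2$.

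Let $S^2$ be the sum of the $s_0$ largest $\xi_l^2$. As in Bellec, Lecué, and Tsybakov (2018), Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{S^2}{4s_0\sigma^2\omega^2}\Big)\le\frac1{s_0}\sum_{l=1}^s\mathbb E\exp\Big(\frac{\xi_l^2}{4\sigma^2\omega^2}\Big)\le\frac{2s}{s_0}.$$
Hence $|S|_\nu^2\le C\sigma^2\omega^2s_0\{\log(es/s_0)+\nu\}$. The other $\xi_l$ are at most $S/\sqrt{s_0}$. Therefore $h(D')\le1$ implies
$$\langle\Xi,D'\rangle\le\lambda_0\sum_l\|D_l'\|_*+\sum_l\xi_l\|D_l'\|_F\le\lambda_0\sqrt R+2S .$$
Now apply (A.1). ∎

**Lemma 4.** *Assume also (A2). Let $Z=\Sigma^{-1}\{(\widehat\Sigma-\Sigma)D+\Xi\}$. Then*
$$\big|\|Z\|_{\max}\big|_L^2+\mu^{-1}\big|\|\Pi Z\|_{rc}\big|_L^2\le\frac{C}{\iota m}\{\Lambda L\|D\|_{rc}^2+\sigma^2(p+q+L)\}.$$

*Proof.* By the triangle inequality, (A.2) and Jensen's inequality, it suffices to treat $Z_l=m^{-1}\sum_iz_{il}H_i$. Here the $z_i$ are iid $N(0,\Sigma^{-1})$ and independent of the iid matrices $H_i$, and there are two cases:

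(a) $H_i=D(x_i)$;

(b) $H_i$ has iid $N(0,\sigma^2)$ entries.

In case (a), $\mathbb EH_1H_1^\top=\sum_{j,l}\Sigma_{jl}D_jD_l^\top\preceq\Lambda\sum_lD_lD_l^\top$. With the transposed bound, this gives $v(H_1)\le\Lambda\|D\|_{rc}^2$. Let $w=\Lambda L\|D\|_{rc}^2$ in case (a) and $w=\sigma^2(p+q+L)$ in case (b).

Condition on the $z_i$. Since $Z_l$ has the law of $\omega_lH_1$, (F1)–(F3) give $|\|Z\|_{\max}|_L^2\le C\omega^2w$.

For $\|\Pi Z\|_{rc}$, by symmetry we need only bound the vertical stack of $(\Pi Z)_l=\widehat P_lZ_l+\widehat P_l^\perp Z_l\widehat Q_l$. By (A.3), the stack of the second summands has squared spectral norm at most $2\mu\|Z\|_{\max}^2$. The stack of the first summands is $S=\sum_iM_iH_i$, where $M_i$ is the vertical stack of the matrices $z_{il}\widehat P_l/m$, $l\le s$. We have
$$\sum_iM_i^\top M_i=\sum_l\omega_l^2\widehat P_l\preceq2\mu\omega^2I,\qquad\sum_iM_iM_i^\top\preceq2\mu\omega^2I .$$
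For the second relation, (A.3) implies $\|\sum_l\widehat P_ly_l\|_2^2\le2\mu\sum_l\|y_l\|_2^2$. Apply this to the vectors $z_{il}y_l/m$ and sum over $i$.

In case (a),
$$\mathbb ESS^\top=\sum_iM_i\,\mathbb E(H_1H_1^\top)M_i^\top,\qquad\mathbb ES^\top S=\mathbb E\Big\{H_1^\top\Big(\sum_iM_i^\top M_i\Big)H_1\Big\}.$$
So $v(S)\le2\mu\omega^2v(H_1)$, and (F3) applies because $sp+q\le e^L$.

In case (b), $S=\sigma M\Gamma$, where $M=[M_1,\dots,M_m]$ and $\Gamma$ is standard Gaussian. We have $\|M\|_{op}^2\le2\mu\omega^2$ and $\|M\|_F^2\le2\mu\omega^2p$, so (F1) and (F2) apply.

In both cases $|\|S\|_{op}|_L^2\le C\mu\omega^2w$. Finally, (A.1) gives $|\omega|_L^2\le C/(\iota m)$. ∎

The last lemma is the transfer principle of Oliveira (2013), applied entrywise.

**Lemma 5.** *Under (A0) and (A3), every family satisfies*
$$\|D\|_\Sigma^2\ge\iota\|D\|_F^2-\frac{(\sum_l\|D_l\|_F)^2}{k_0-1}.$$

*Proof.* For $v\neq0$, let $\bar\xi$ be the average of $k_0$ iid vectors, each equal to $\|v\|_1\operatorname{sign}(v_l)\mathbf e_l$ with probability $|v_l|/\|v\|_1$. Here $\mathbf e_l$ is the $l$th basis vector. With $M=\Sigma-\iota I$, (A3) gives
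$$0\le\mathbb E\bar\xi^\top M\bar\xi\le(1-k_0^{-1})v^\top Mv+k_0^{-1}\|v\|_1^2 .$$
Apply this to $v=(D_{l,jk})_{l\le s}$ and sum over $(j,k)$. Minkowski's inequality bounds the sum of the $\|v\|_1^2$ by $(\sum_l\|D_l\|_F)^2$. ∎

## Appendix B: Proofs of the Theorems

**Proof of Proposition 1.** Fix a unit vector $u\in\mathbb R^p$. The product of $u^\top P_lu$ and an independent $\chi_p^2$ variable has the $\chi^2_{r_l}$ distribution. Jensen's inequality therefore gives $\mathbb E\exp(p\,u^\top P_lu/4)\le2^{r_l/2}$.

The norm $\|\sum_lP_l\|_{op}$ is at most twice the maximum of $\sum_lu^\top P_lu$ over a $1/4$-net of the sphere, and there is such a net with at most $9^p$ points. Hence
$$P\Big(\Big\|\sum_lP_l\Big\|_{op}>y\Big)\le9^p2^{R/2}e^{-py/8}.$$
For $y=26+3R/p$ this is at most $e^{-p}$. The row spaces are treated in the same way. ∎

**Proof of Theorem 1.** For any $B$, the error $\mathcal U_{\mathcal I}(B)-B_0$ is the family $Z$ of Lemma 4 with $D=B_0-B$. At stage $t$, let $Z$ and $Z'$ be these errors for the batches $\mathcal I$ and $\mathcal I'$. Then $B^{(t)}-B_0=\Pi Z'-\Pi^\perp B_0$, and Lemma 1(i) gives
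$$\|B^{(t)}-B_0\|_{rc}\le\|\Pi Z'\|_{rc}+\sqrt{54\mu}\,\|Z\|_{\max}.$$
The batch $\mathcal I$ is independent of $B^{(t-1)}$, and $\mathcal I'$ is independent of $(B^{(t-1)},\Pi)$. So Lemma 4 applies conditionally to both terms.

Put $y_t=\Lambda L\,|\|B^{(t)}-B_0\|_{rc}|_L^2$ and $w=\sigma^2(p+q+L)$. For $C_0$ large enough,
$$y_t\le\frac{C\Lambda L\mu}{\iota m}(y_{t-1}+w)\le\frac{y_{t-1}+w}4 .$$
Thus $y_T\le4^{-T}y_0+w/3$. Also $y_0\le\Lambda L\mu\|B_0\|_{\max}^2\le\iota n\|B_0\|_{\max}^2$. The final batch has at least $n/2$ observations, so Lemma 4 bounds the left side of (7) by $C(y_T+w)/(\iota n)$. This proves (7).

Under the additional condition, Markov's inequality gives $\|\widetilde B-B_0\|_{\max}\le\lambda$ with probability at least $1-e^{-L}$. On this event, Weyl's inequality gives both rank statements. Moreover, $\check B_l-B_{l0}$ has rank at most $2r_l$ and spectral norm at most $2\lambda$, which gives the Frobenius bound. ∎

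**Proof of Theorem 2.** Fix a stage $t$ and condition on all earlier stages. Put
$$D^*=B_0-B^{(t-1)},\quad\delta=\|D^*\|_F,\quad\Delta_k=D^k-D^*,\quad h_k=h(D^k),\quad h_*=h(D^*).$$
By Lemma 1(ii), $h_*\le19\delta^2$. With $\Xi$ computed from $\mathcal I_0$, we have $G=\widehat\Sigma_{\mathcal I_0}D^*+\Xi$. The linear term of (6) is therefore $\Sigma\Delta_{k-1}+Z^k$, where
$$Z^k=(\widehat\Sigma_{\mathcal I_k}-\Sigma)D^{k-1}-(\widehat\Sigma_{\mathcal I_0}-\Sigma)D^*-\Xi .$$
Write $\zeta_k=h^\circ(Z^k)$.

*Step 1: a deterministic recursion.* The objective in (6) is $\Lambda$-strongly convex. Comparing its minimizer with $D^*$ gives
$$2\langle\Sigma\Delta_{k-1}+Z^k,\Delta_k\rangle+\Lambda\|\Delta_k-\Delta_{k-1}\|_F^2+\Lambda\|\Delta_k\|_F^2+2\gamma h_k\le\Lambda\|\Delta_{k-1}\|_F^2+2\gamma h_* .$$
We use three inequalities:
$$\begin{aligned}
2\langle\Sigma\Delta_{k-1},\Delta_k\rangle&\ge\|\Delta_k\|_\Sigma^2-\Lambda\|\Delta_k-\Delta_{k-1}\|_F^2,\\
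2|\langle Z^k,\Delta_k\rangle|&\le2\zeta_k(h_k^{1/2}+h_*^{1/2})\le2\zeta_k^2/\gamma+\gamma(h_k+h_*),\\
\|\Delta_k\|_\Sigma^2&\ge\iota\|\Delta_k\|_F^2-\gamma(h_k+h_*).
\end{aligned}$$
The first is polarization, and the second follows from the definition of $h^\circ$. The third follows from Lemma 5, because $(\sum_l\|(\Delta_k)_l\|_F)^2\le2s_0(h_k+h_*)$ and $k_0-1\ge2s_0/\gamma$. On substitution the terms in $h_k$ cancel, leaving
$$(\Lambda+\iota)\|\Delta_k\|_F^2\le\Lambda\|\Delta_{k-1}\|_F^2+76\gamma\delta^2+2\zeta_k^2/\gamma.\tag{B.1}$$

*Step 2: one stage.* Let $u_k=|\|\Delta_k\|_F|_\nu^2$, so that $u_0=\delta^2$. The batch $\mathcal I_k$ is independent of $D^{k-1}$, and $\|D^{k-1}\|_\Sigma^2\le2\Lambda(\|\Delta_{k-1}\|_F^2+\delta^2)$. Apply Lemma 3 to the three terms of $Z^k$, conditioning on $D^{k-1}$ for the first. Since $n_t\ge m\ge L$,
$$|\zeta_k|_\nu^2\le\frac{C\Lambda\mu L}{m}(u_{k-1}+\delta^2)+\frac{C\sigma^2(d+s_0\nu)}{n_t}.$$
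Choose $C_0$ so that the first coefficient is at most $\gamma^2/2$. Taking $L^{\nu/2}$ norms in (B.1) gives
$$(\Lambda+\iota)u_k\le(\Lambda+\gamma)u_{k-1}+77\gamma\delta^2+\frac{C\sigma^2(d+s_0\nu)}{\iota n_t}.$$
We have $(\Lambda+\gamma)/(\Lambda+\iota)\le1-\iota/(3\Lambda)$ and $K\ge15\Lambda/\iota$. Therefore
$$u_K\le\Big(e^{-5}+\frac{77\gamma}{\iota-\gamma}\Big)\delta^2+\frac{C\sigma^2(d+s_0\nu)}{\iota^2n_t}\le\frac{\delta^2}{36}+\frac{C\sigma^2(d+s_0\nu)}{\iota^2n_t}.$$

*Step 3: all stages.* The input to the screening step satisfies $A-B_0=\Delta_K$. By Lemma 1(ii), $\|B^{(t)}-B_0\|_F\le3\|\Delta_K\|_F$. Remove the conditioning by Minkowski's inequality, and put $a_t=|\|B^{(t)}-B_0\|_F|_\nu^2$. Since $n_t\ge2^{t-T-2}n$,
$$a_t\le\frac{a_{t-1}}4+2^{T-t}\,\frac{C\sigma^2(d+s_0\nu)}{\iota^2n}.$$
Now $a_0=\|B_0\|_F^2$ and $\sum_{t\le T}4^{-(T-t)}2^{T-t}\le2$, which proves (8).

Under (9), $T\ge n/(2n_0)$, so the second term of (8) is at most $\sigma^2d/n$. Take $\nu=\min(L,p+q)\ge2$, for which $s_0\nu\le d$. Jensen's and Markov's inequalities then give the two forms of (10). ∎

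**Proof of Theorem 3.** By transposition we may assume $p\le q$.

(i) The Kullback–Leibler divergence between the laws of the sample under $B$ and $B'$ is $n\|B-B'\|_\Sigma^2/(2\sigma^2)$. It equals $n\theta^2/(2\sigma^2)$ when the families differ by $\theta$ in a single entry. We use two priors whose components are independent and occupy disjoint sets of entries. For such a prior, the Bayes risk is at least the sum of the Bayes risks of the components, each computed with the other components revealed.

For the first prior, let $r=\lfloor R/\mu\rfloor\in[1,p]$. Let the entries in the first $r$ rows of $B_1,\dots,B_\mu$ be independent and uniform on $\{0,\sigma/\sqrt n\}$, and let all other entries be zero. These families lie in $\mathcal B(s_0,R,\mu)$ and have norm at most $\rho$. The divergence for one entry is $1/2$. By Pinsker's inequality, any test of that entry errs with probability at least $1/4$, so its risk is at least $\sigma^2/(16n)$. There are $\mu rq\ge R(p+q)/4$ such entries. Hence
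$$\mathcal R(\rho)\ge\sigma^2R(p+q)/(64n).$$

Let $J=\lfloor s/s_0\rfloor$. If $J<16$, then $d\le3R(p+q)$ and we are done. Otherwise form $s_0$ disjoint groups of $J$ covariates. Give each group an index $j\le p$, using no index more than $\mu$ times. This is possible because $s_0\le\mu p$. In each group choose one covariate uniformly, and give it the coefficient $\theta\mathbf e_j\mathbf e_j^\top$, where $\theta^2=\sigma^2(\log J)/(2n)$. These families also lie in the parameter set.

Given the other groups, the mutual information between one choice and the data is at most $(\log J)/4$. By Fano's inequality, any guess of that choice errs with probability at least $1/2$. Distinct choices are at distance $\sqrt2\,\theta$, so each group has risk at least $\theta^2/4$. Since $\log J\ge\frac12\log(es/s_0)$,
$$\mathcal R(\rho)\ge\sigma^2s_0\log(es/s_0)/(16n).$$
The two displayed bounds prove (i).

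(ii) Let $B_l=\beta_l\mathbf e_1\mathbf e_1^\top$ for $l\le\mu$ and $B_l=0$ otherwise, with $\beta$ uniform on the sphere of radius $\rho$ in $\mathbb R^\mu$. Given the covariates, the responses depend on $\beta$ only through its projection onto a subspace of dimension at most $n$. The orthogonal component has a symmetric posterior distribution, so its Bayes estimate is zero. Its expected squared norm is at least $(1-n/\mu)\rho^2$.

(iii) The families with $D_l=P_lD_l$ form a linear space of dimension $q\sum_lr_l>npq$. Some nonzero $D$ in this space therefore satisfies $D(x_i)=0$ for all $i$. For small $t\ne0$, the family $B=B_0+tD$ has the same column spaces as $B_0$, and hence the same ranks. ∎
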